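# THE LATTICE WALK FROM A DEEP POINT, THE HEAT KERNEL, AND TRAPS NEAR THE BOUNDARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a convex body in $\mathbb R^n$ contain the ball of radius $r\ge n^{3/2}$ about the origin and lie in the concentric ball of radius $R$. We consider the random walk on its lattice points, where a point whose unit cube crosses the boundary may be admitted or excluded arbitrarily. From a start of bounded density, this walk is known to come within distance $O(n^{3/2}/r)$ of the uniform distribution in polynomial time. We prove that from the origin it comes within distance $O(n^{5/2}\log R/r)$ in polynomial time. For large $n$, integers $r\ge n^2$ and $r^{20}\le R\le 2^{n/10}$, we show that this bound, truncated at 1, is sharp up to a constant factor, even if $2^{n/2}$ steps are allowed.

## 0. Introduction and preliminaries

The volume algorithms of Dyer, Frieze and Kannan (1989) and of Lovász and Simonovits (1990) sample from a convex body $K$ by walking on its lattice points. A weak oracle need not decide membership near the boundary, so Lovász and Simonovits work with *weak lattice graphs*. Such a graph contains the centers of all unit lattice cubes lying in $K$, and an arbitrary selection of the centers of the other cubes meeting $K$. It may have small parts that are very hard to leave, and their $\mu$-conductance is designed to disregard these.

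Let $B$ be the unit ball, and let $rB\subseteq K\subseteq RB$ with $r\ge n^{3/2}$. If the starting distribution is at most $M$ times the uniform one, their results bound the error after polynomially many steps by $O(Mn^{3/2}/r)$. For a single starting point $M$ is exponentially large, so they lead the walk through a sequence of growing bodies. At the end of their Section 4 they suggest that a walk starting deep inside $K$ would probably avoid the traps. We ask: *how deep is deep enough?*

In this paper we show that on every weak lattice graph, the walk from the origin has error

$$O\Big(\frac{n^{5/2}\log R}{r}+\frac{nR^2}{k}\Big)$$

after $k$ steps (Theorem 3.1). This confirms their suggestion, but the first term exceeds the bound for a warm start by a factor $n\log R$.

We then show that this factor is really there. For large $n$, integers $r\ge n^2$ and $r^{20}\le R\le 2^{n/10}$, we construct a weak lattice graph on which the error is still of order $\min\{1,n^{5/2}\log R/r\}$ after $2^{n/2}$ steps (Theorem 4.1). For $R=n^{60}$, say, the critical depth is therefore of order $n^{5/2}\log n$. The reason is that the region occupied by the walk can double in volume about $n\log R$ times. At each doubling, the boundary layer can capture a share of the probability proportional to its share of the volume.

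Several other chains are known to mix from a point. These include lattice walks with a log-concave weight (Applegate and Kannan 1991), hit-and-run (Lovász and Vempala 2006), and coordinate hit-and-run and walks on Whitney cubes (Narayanan, Rajaraman and Srivastava 2022). Their analyses bound the conductance of all sets, which is impossible here. Recent fast algorithms for a cold start use annealing (Kook and Vempala 2026), and the theorem of Vempala and Wibisono (2026) for non-convex sets assumes a warm start. We know of no earlier polynomial bound from a point for weak lattice graphs. We do not claim a faster volume algorithm.

Our proof compares the walk with reflected Brownian motion. Burdzy and Chen (2008) proved weak convergence of lattice walks to this process. Bubeck, Eldan and Lehec (2018) obtained bounds polynomial in the dimension for a projected Gaussian walk. Theorem 3.2 gives an estimate in total variation that is explicit in the dimension and allows arbitrary changes in the boundary layer.

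**Preliminaries.** The letters $C,c$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are absolute too. Throughout, $n\ge2$ and $rB\subseteq K\subseteq RB$.

**Definition** (Tolerance). Let $w\ge\sqrt n$. A set $V\subseteq\mathbb Z^n$ has *tolerance* $w$ if $V\subseteq K+wB$ and $V$ contains every lattice point $x$ with $x+wB\subseteq K$. Joining points of $V$ at distance 1 gives a *lattice graph of tolerance $w$*.

Weak lattice graphs have tolerance $\sqrt n$. We assume $r\ge nw$, and put

$$\eta=\frac wr,\qquad \theta=n\eta,\qquad A=\theta n\log\frac Rw .$$

Since $wB\subseteq\eta K$, we have $(1-\eta)K\cap\mathbb Z^n\subseteq V\subseteq(1+\eta)K$.

The *random walk* moves to each neighbor in $V$ with probability $1/(4n)$, and otherwise stays where it is. The uniform distribution $\pi$ on $V$ is stationary, whether or not the graph is connected. Let $d(k)$ be the total variation distance between $\pi$ and the distribution after $k$ steps from the origin. This is non-increasing in $k$.

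On any finite graph we write $\Delta f(x)=\sum_{y\sim x}(f(y)-f(x))$. The *continuous-time walk* has generator $\Delta$. The *gap* of the graph is the second smallest eigenvalue of $-\Delta$.

Let $\Omega\subseteq RB$ be a convex body with smooth boundary and with $0$ in its interior. Its *heat kernel* $u_t(z)$ solves $\partial_tu=\Delta u$ (here $\Delta$ is the usual Laplacian), has zero normal derivative, and starts from a unit mass at $0$. It is the density of reflected Brownian motion, and is smooth and positive on $\Omega$ for $t>0$. We use three known results.

**Theorem 0.1** (Li and Yau 1986). *We have*

$$\frac{|\nabla u|^2}{u}\le\partial_tu+\frac n{2t}u. \tag{1}$$

*Consequently, for $y,z\in\Omega$ and $0<t<t'$,*

$$u_t(y)\le u_{t'}(z)\Big(\frac{t'}t\Big)^{n/2}\exp\frac{|y-z|^2}{4(t'-t)}. \tag{2}$$

**Theorem 0.2** (Loper 2018). *We have $\int_\Omega|u_t-1/\mathrm{vol}(\Omega)|\le Ce^{-ct/R^2}$.*

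The third is the isoperimetric inequality of Lovász and Simonovits (1990), in the form given by the coarea formula.

**Theorem 0.3.** *If $f$ is a Lipschitz function on $\Omega$ with median $\bar f$, then $\int_\Omega|f-\bar f|\le 2R\int_\Omega|\nabla f|$.*

## 1. Comparing a random walk with an approximate solution

For non-negative functions $p,q$ on a countable set, consider Le Cam's quantity

$$D(p,q)=\sum_x\frac{(p(x)-q(x))^2}{p(x)+q(x)} .$$

It lies between the squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ and twice this number, so it obeys the triangle inequality up to a factor 4. Also $D(p,q)\le\|p-q\|_1$, and $\|p-q\|_1^2\le2D(p,q)$ for probability distributions.

A *flow* on a graph is an antisymmetric function $J(x,y)$ of adjacent nodes. For $q>0$ put

$$\operatorname{div}J(x)=\sum_{y\sim x}J(x,y),\qquad \mathcal E(J,q)=\sum_{xy}\frac{J(x,y)^2}{q(x)+q(y)},$$

where $\sum_{xy}$ counts each edge once.

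Both of our bounds rest on the next theorem. It is a discrete relative of the relative entropy method of Yau (1991) and of the estimates of Bogachev, Röckner and Shaposhnikov (2016) for diffusions. No conductance appears in it.

**Theorem 1.1.** *On a finite graph, let $p_t\ge0$ and $q_t>0$ satisfy*

$$\partial_tp=\Delta p+\alpha(\sigma-p),\qquad \partial_tq=\Delta q+\alpha(\sigma-q)+\operatorname{div}J_t+s_t,$$

*where $\alpha\ge0$ is a number and $\sigma\ge0$ is a function on the nodes. Then*

$$\frac d{dt}D(p,q)\le-\alpha D(p,q)+4\mathcal E(J,q)+3\|s\|_1 .$$

*If $\alpha,J,s$ all vanish, then with $M=p+q$ and $g=p/M$,*

$$\frac d{dt}D(p,q)=-4\sum_{xy}\big(M(x)+M(y)\big)\big(g(x)-g(y)\big)^2. \tag{3}$$

**Proof.** The partial derivatives of $D$ with respect to $p(x)$ and $q(x)$ are $1-4(1-g(x))^2$ and $1-4g(x)^2$. Sum the terms containing $\Delta$ by parts. An edge $xy$ with $g(x)=a$ and $g(y)=b$ contributes

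$$4\big(p(y)-p(x)\big)\big((1-b)^2-(1-a)^2\big)+4\big(q(y)-q(x)\big)(b^2-a^2).$$

Substituting $p=gM$ and $q=(1-g)M$ turns this into $-4(M(x)+M(y))(a-b)^2$, which proves (3).

On the same edge, the flow contributes at most

$$8|J(x,y)|\,|a-b|\le4\big(M(x)+M(y)\big)(a-b)^2+\frac{4J(x,y)^2}{q(x)+q(y)} .$$

The function $s$ contributes at most $3\|s\|_1$. The terms containing $\sigma$ are non-positive, because $g^2+(1-g)^2\ge1/2$. The remaining terms give $-\alpha D$, because $D$ is homogeneous of degree 1. ∎

## 2. The heat kernel near the boundary

In this section we assume that $\theta$ is less than a small absolute constant. Fix a smooth convex body $\Omega$ with

$$(1-3\eta)K\subseteq\Omega\subseteq(1-2\eta)K,$$

and put $\lambda=1+6\eta$ and $S=\lambda\Omega\setminus\lambda^{-1}\Omega$.

Extend $u_t$ to $\mathbb R^n$ by giving it at each point its value at the nearest point of $\Omega$. The nearest point map is 1-Lipschitz, so the extension is Lipschitz and satisfies (1) almost everywhere. We use the Hilbert–Schmidt norm for Hessians.

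**Theorem 2.1.** *For every $t>0$ we have $\int_Su_t=O(\theta)$. Moreover, for $0<\tau<\tau'$,*

$$\int_\tau^{\tau'}\!\!\int_S\Big(\frac{|\nabla u|^2}u+|\partial_tu|\Big)\le C\theta\Big(1+n\log\frac{\tau'}\tau\Big), \tag{4}$$

$$\int_\tau^\infty\!\!\int_\Omega\frac{|\nabla^2u|^2}u\le\frac{5n^2}\tau. \tag{5}$$

**Proof.** Let $0<4\gamma t<1$. For $0\le\tau\le t$, the function

$$\psi_\tau(z)=\big(1-4\gamma(t-\tau)\big)^{-n/2}\exp\frac{\gamma|z|^2}{1-4\gamma(t-\tau)}$$

satisfies $\partial_\tau\psi+\Delta\psi=0$, and its outward normal derivative on $\partial\Omega$ is non-negative. By Green's formula, $\int_\Omega u_\tau\psi_\tau$ is non-increasing. Hence

$$\int_\Omega u_te^{\gamma|z|^2}\le(1-4\gamma t)^{-n/2},\qquad\int_\Omega u_t|z|^2\le2nt, \tag{6}$$

where the second inequality follows by letting $\gamma\to0$.

If $z\in\Omega$, then the point of $\Omega$ nearest to $\lambda z$ is within $6\eta|z|$ of $z$. So (2) gives

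$$u_t(\lambda z)\le(1+\eta)^{n/2}\,u_{(1+\eta)t}(z)\,e^{9\eta|z|^2/t}.$$

Integrating and using (6), we get

$$\int_{\lambda\Omega}u_t\le\lambda^n(1+\eta)^{n/2}\big(1-36\eta(1+\eta)\big)^{-n/2}=1+O(\theta).$$

Similarly, with $t'=t/(1+\eta)$,

$$u_t(z/\lambda)\ge(1+\eta)^{-n/2}\,u_{t'}(z)\,e^{-9\eta|z|^2/t'}.$$

By Jensen's inequality and (6),

$$\int_{\lambda^{-1}\Omega}u_t\ge\lambda^{-n}(1+\eta)^{-n/2}e^{-18n\eta}=1-O(\theta).$$

Subtraction proves the first assertion.

The right hand side of (1) is non-negative, so $|\partial_tu|\le\partial_tu+nu/t$. Thus the integrand in (4) is at most $2\partial_tu+3nu/(2t)$, and (4) follows from the first assertion.

For (5) we use the standard Bochner computation. Put $v=\log u$ and $I(t)=\int_\Omega u|\nabla v|^2$. Integrating (1) gives $I(t)\le n/(2t)$. Since $\partial_tv=\Delta v+|\nabla v|^2$, we have

$$I'(t)=-2\int_\Omega u|\nabla^2v|^2-2\int_{\partial\Omega}u\,\mathrm{II}(\nabla v,\nabla v)\le-2\int_\Omega u|\nabla^2v|^2,$$

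where the second fundamental form $\mathrm{II}$ is non-negative by convexity. Integration by parts also gives

$$\int_\Omega u|\nabla v|^4=-\int_\Omega u\big(|\nabla v|^2\Delta v+2\nabla^2v(\nabla v,\nabla v)\big)\le3\sqrt n\int_\Omega u|\nabla v|^2|\nabla^2v|.$$

By Cauchy–Schwarz, $\int u|\nabla v|^4\le9n\int u|\nabla^2v|^2$. Finally, $\nabla^2u/u=\nabla^2v+\nabla v\otimes\nabla v$, and so

$$\int_\Omega\frac{|\nabla^2u|^2}u\le20n\int_\Omega u|\nabla^2v|^2\le-10nI'(t).$$

Integrating over $t\ge\tau$ proves (5). ∎

## 3. The mixing rate from a deep point

**Theorem 3.1.** *Let $rB\subseteq K\subseteq RB$, $w\ge\sqrt n$ and $r\ge nw$. On every lattice graph of tolerance $w$, and for every $k\ge1$,*

$$d(k)\le C\Big(\frac{n^2w}r\log\frac Rw+\frac{nR^2}k\Big).$$

The assertion is trivial unless $\theta$ is small, so we may use the notation of Section 2. Let $\Lambda(\xi)=\max\{0,1-|\xi|\}$ and $\beta_x(z)=\prod_i\Lambda(z_i-x_i)$. For each $z$, the numbers $\beta_x(z)$ form a probability distribution on $x\in\mathbb Z^n$, which we call the *random rounding* of $z$.

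The support of $\beta_x$ lies in $x+\eta K$. This gives three facts.

(G1) If the support of $\beta_x$ meets $\Omega$, then $x\in V$.

(G2) If $x\in V$, then this support lies in $(1+2\eta)K\subseteq\lambda\Omega$.

(G3) If $xy$ is an edge, then the support of $\beta_x+\beta_y$ lies in $\Omega$ or in $S$. Indeed, its diameter is at most $3w$, and $\lambda^{-1}\Omega+3wB\subseteq\Omega$.

Let $p_t$ be the distribution of the continuous-time walk from $0$, and put

$$q_t(x)=\int_{\mathbb R^n}u_t\beta_x\qquad(x\in V).$$

By (G1), (G2) and Theorem 2.1, $q_t$ is within $O(\theta)$ in $l_1$ of the distribution of the randomly rounded reflected Brownian motion in $\Omega$. So the next theorem says that this distribution is within $O(\sqrt A)$ of $p_t$ in total variation.

**Theorem 3.2.** *Assume that $\theta$ is less than a small absolute constant, and let $t_0=\eta r^2/n$. For all $t\ge t_0$,*

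$$D(p_t,q_t)\le CA,\qquad D(p_t,\pi)\le C\big(A+e^{-ct/R^2}\big).$$

**Proof.** First consider $t=t_0$, and note that $t_0=w^2/(n\eta)\ge1/\eta$. Until they leave $(r/2)B$, the walk and the reflected motion agree with the unconstrained processes. By Doob's inequality, each leaves this ball by time $t_0$ with probability at most $8nt_0/r^2=8\eta$. So up to an error $O(\theta)$ in $l_1$, we may replace $p_{t_0}$ by the distribution of the free walk, and $q_{t_0}$ by a randomly rounded Gaussian.

Both of these are product measures. For $|x|\le t^{2/3}$, their one-dimensional factors have the form

$$(4\pi t)^{-1/2}e^{-x^2/(4t)}\exp O\big(t^{-1/2}+|x|^3t^{-2}\big).$$

For the walk this is the local limit theorem (Lawler and Limic 2010, Section 2.5), and for the Gaussian it is immediate. Both factors have mass $O(1/t)$ outside this range. Their squared Hellinger distance is therefore $O(1/t)$. This distance is subadditive over products, so

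$$D(p_{t_0},q_{t_0})=O(\theta+n/t_0)=O(\theta). \tag{7}$$

Next we find the equation satisfied by $q_t$. For an edge $xy$ with $y=x+e_i$, write $\xi=z_i-x_i$ and $\gamma_{xy}(z)=\prod_{j\ne i}\Lambda(z_j-x_j)$. Define a flow by

$$F(x,y)=\int_\Omega\partial_iu\;1_{[0,1]}(\xi)\,\gamma_{xy}.$$

By (G1), this integral vanishes for every lattice edge outside our graph. Green's formula now gives $\int_\Omega\beta_x\Delta u=\operatorname{div}F(x)$. Hence $\partial_tq=\Delta q+\operatorname{div}J+s$, where

$$J(x,y)=F(x,y)-\big(q(y)-q(x)\big),\qquad s(x)=\int_{\mathbb R^n\setminus\Omega}\beta_x\,\partial_tu .$$

By (G2), $\|s\|_1\le\int_S|\partial_tu|$.

Put $\chi(\xi)=\int_{\xi-1}^\xi\Lambda$. Integration by parts gives

$$q(y)-q(x)=\int\partial_iu\;\chi(\xi)\,\gamma_{xy}.$$

Both $\chi$ and $1_{[0,1]}$ lie between $0$ and $\Lambda(\xi)+\Lambda(\xi-1)$. So on every edge,

$$|J(x,y)|\le\int|\partial_iu|\,(\beta_x+\beta_y).$$

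The primitive $\kappa(\xi)=\int_{-1}^\xi(\chi-1_{[0,1]})$ equals $(1+\xi)^3/6$ on $[-1,0]$, decreases on $[0,1]$, and equals $-(2-\xi)^3/6$ on $[1,2]$. It vanishes elsewhere, so $|\kappa(\xi)|\le\Lambda(\xi)+\Lambda(\xi-1)$. If the support of $\beta_x+\beta_y$ lies in $\Omega$, a second integration by parts therefore gives

$$|J(x,y)|\le\int|\partial_i^2u|\,(\beta_x+\beta_y).$$

Apply Cauchy–Schwarz to these two bounds, using $q(x)+q(y)=\int u(\beta_x+\beta_y)$. The sum of $\beta_x+\beta_y$ over the edges in one direction is at most 2. By (G3) we obtain

$$\mathcal E(J,q)\le2\int_\Omega\frac{|\nabla^2u|^2}u+2\int_S\frac{|\nabla u|^2}u .$$

Theorems 1.1 and 2.1, with (7) and $n^2/t_0\le n\theta$, now yield

$$D(p_t,q_t)\le Cn\theta\big(1+\log(t/t_0)\big). \tag{8}$$

Put $\mu(x)=\int_\Omega\beta_x\le1$. By (G1) and (G2), $\sum_V\mu=\mathrm{vol}(\Omega)\ge\lambda^{-n}|V|$. Thus

$$\sum_{x\in V}\big(1-\mu(x)\big)=O(\theta)\,|V|. \tag{9}$$

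Together with Theorem 0.2, this gives $\|q_t-\pi\|_1\le C(\theta+e^{-ct/R^2})$.

Let $t_1=CR^2\log(1/\eta)$, with $C$ so large that the last bound is $O(\theta)$ for $t\ge t_1$. Since $n\le1/\eta$, we have $t_1/t_0\le C(R/w)^3$. So (8) proves both assertions for $t\le t_1$. For larger $t$ they follow because $D(p_t,\pi)$ is non-increasing, by (3). ∎

Theorem 3.2 by itself bounds the distance from $\pi$ by $O(\sqrt A)$. The isoperimetric inequality removes the square root.

**Proof of Theorem 3.1.** Let $t\ge R^2$ and $\varepsilon=A+R^2/t$. Then $D(p_{t/2},\pi)=O(\varepsilon)$. By (3), there is a time in $[t/2,t]$ at which the distribution $p$ of the walk and the function $g=p/(p+\pi)$ satisfy

$$D(p,\pi)=O(\varepsilon),\qquad E:=\sum_{xy}\big(g(x)-g(y)\big)^2\le\frac{C\varepsilon|V|}t .$$

For $z\in\Omega$ let $X_z$ be its random rounding, which lies in $V$ and has independent coordinates. Put

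$$f(z)=\mathbb E\,g(X_z),\qquad\Gamma(z)=\sum_{xy}\big(g(x)-g(y)\big)^2\,1_{[0,1]}(\xi)\,\gamma_{xy}(z).$$

Almost everywhere, $|\nabla f|^2\le\Gamma$ by Jensen's inequality, and $\operatorname{Var}g(X_z)\le\Gamma(z)$ by tensorization of variance. Also $\int_\Omega\Gamma\le E$. So Theorem 0.3 gives

$$\sum_x\mu(x)|g(x)-\bar f|=\int_\Omega\mathbb E|g(X_z)-\bar f|\le(1+2R)\int_\Omega\sqrt\Gamma\le(1+2R)\sqrt{|V|E}.$$

By (9), the average of $|g-\bar f|$ over $V$ is $O(\theta+R\sqrt{\varepsilon/t})=O(\varepsilon)$.

The function $\varphi(a)=\min\{a/(1-a),3\}$ is 16-Lipschitz on $[0,1]$, and $\varphi(g)\pi=\min\{p,3\pi\}$. The set where $p>3\pi$ has $p$-measure at most $3D(p,\pi)$. Hence $\|p-\varphi(\bar f)\pi\|_1=O(\varepsilon)$. Comparing total masses gives $\varphi(\bar f)=1+O(\varepsilon)$. Thus $\|p-\pi\|_1=O(\varepsilon)$, and by monotonicity

$$\|p_t-\pi\|_1\le C(A+R^2/t). \tag{10}$$

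We pass to discrete time as in Levin and Peres (2017, Chapter 20). Let $P=I+\Delta/(2n)$. Then $4j$ steps of our walk amount to a $\mathrm{Binomial}(4j,1/2)$ number of steps of $P$, while continuous time $j/(2n)$ amounts to a $\mathrm{Poisson}(j)$ number. The laws $\mathrm{Binomial}(4j,1/2)$ and $j+\mathrm{Poisson}(j)$ have the same mean and variance, and by Stirling's formula their total variation distance is $O(j^{-1/2})$. Therefore

$$d(4j)\le\|p_{j/(2n)}-\pi\|_1+O(j^{-1/2}).$$

For $j\ge2nR^2$ the last term is $O(\theta)$, and (10) applies. For smaller $j$ the theorem is trivial, and other values of $k$ follow by monotonicity. ∎

## 4. A lattice graph with traps

From now on $w=\sqrt n$, so that $\theta=n^{3/2}/r$.

**Theorem 4.1.** *Let $n$ be sufficiently large, let $r\ge n^2$ be an integer, and let $r^{20}\le R\le2^{n/10}$. There is a polytope $K$ with $rB\subseteq K\subseteq RB$, and a weak lattice graph associated with $K$, such that for all $k\le2^{n/2}$,*

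$$d(k)\ge1-\exp\Big(-c\,\frac{n^{5/2}\log R}r\Big)-C\,\frac{n^{3/2}}r .$$

Combining this with Theorem 3.1, we get the answer to our question.

**Corollary 4.2.** *For $n,r,R$ as in Theorem 4.1 and $nR^3\le k\le2^{n/2}$, the largest value of $d(k)$ over all bodies $rB\subseteq K\subseteq RB$ and all their weak lattice graphs is*

$$\Theta\big(\min\{1,\;n^{5/2}\log R/r\}\big).$$

The body will be the product of a long truncated pyramid and a cross-polytope. The widening of the pyramid drives the walk forward, and the boundary layer of the cross-polytope has room for many dead-end corridors. The replacement of narrow tubes by a graph follows an idea of Freidlin and Wentzell (1993). We need it with polynomial error bounds, which Theorem 1.1 will supply.

**(a)** Set

$$m=\lfloor(n-1)/2\rfloor,\qquad l=n-1-m,\qquad N=\lceil r\sqrt l\,\rceil,$$

$$b=\lfloor R^{1/8}\rfloor,\qquad L=2b^6,\qquad T=3^m.$$

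Note that $b\ge r^2$, $bL\le R$, $T\ge R^4$, and $1/R\le\theta\le n^{-1/2}$.

Let $a_0=r$ and $a_{j+1}=a_j+\lceil2a_j/m\rceil$. Since $a_j\ge n^2$, the following ratio tends to $e^2$ uniformly in $j$, so for large $n$

$$7\le\Big(\frac{2a_{j+1}+1}{2a_j+1}\Big)^m\le8. \tag{11}$$

Let $\nu$ be the largest integer with $a_{\nu+m}\le b$. Since $a_{j+1}\le(1+3/m)a_j$ and $b/r\ge\sqrt b$, we have

$$\nu\ge cn\log R. \tag{12}$$

Put $h_j=(a_j-r-\frac12)L$ and $\ell_j=h_{j+1}-h_j$. Then $\ell_j\ge2L$ and $\ell_{j+1}\le2\ell_j$.

**(b)** Let $K$ be the set of $(h,y,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^l$ satisfying

$$h_0\le h\le h_{\nu+m}-1,\qquad\max_i|y_i|\le r+\frac12+\frac hL,\qquad\sum_i\Big|z_i-\frac12\Big|\le N+l .$$

By (a), $rB\subseteq K\subseteq RB$. We call $h$ the *level*, and say that the levels $h_j\le h<h_{j+1}$ form *stage* $j$. The integral vectors $y$ allowed at level $h$ form the box

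$$Y(h)=\{-a(h),\dots,a(h)\}^m,\qquad a(h)=\lfloor r+\tfrac12+h/L\rfloor .$$

In stage $j$ we have $a_j\le a(h)<a_{j+1}$.

**(c)** For $z\in\mathbb Z^l$ put $\bar z_i=|z_i-\frac12|-\frac12$, which is a non-negative integer. Let $Z(M)$ be the set of non-negative integral vectors of length $l$ with sum at most $M$, and put

$$Z_0=Z(N),\qquad Z^*=Z(N+\lfloor l/2\rfloor),\qquad Z_1=Z^*\setminus Z(N+1).$$

If $\bar z\in Z^*$, then $z$ satisfies the last inequality in (b). The whole unit cube about $z$ satisfies it exactly when $\bar z\in Z_0$.

We have $|Z(M)|=\binom{M+l}l$. So each sum larger than $N$ is attained by at least $l|Z_0|/(N+l)$ vectors, and $|Z^*|\le(1+l/(2N))^l|Z_0|$. Hence

$$c\theta|Z_0|\le|Z_1|\le|Z^*\setminus Z_0|\le C\theta|Z_0|. \tag{13}$$

**(d)** Let $1\le j\le\nu$, and let $h$ be in stage $j+i$, where $0\le i<m$. Reading the indices of $y$ modulo $m$, put

$$Y_j(h)=\{y\in Y(h):\ y_j<0,\ \ y_{j+1}>0,\ \dots,\ y_{j+i}>0\}.$$

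**(e)** Let $V$ consist of the following lattice points.

- The *trunk*: $h_0\le h<h_{\nu+m}$, $\;y\in Y(h)$, $\;\bar z\in Z_0$.
- *Corridor* $j$, for $1\le j\le\nu$: $\;h_j<h<h_{j+m}$, $\;y\in Y_j(h)$, $\;\bar z\in Z_1$.
- *Door* $j$, for $1\le j\le\nu$: $\;h=h_j+1$, $\;y\in Y_j(h)$, $\;\sum_i\bar z_i=N+1$.

By (c), $V\subseteq K$, and the trunk contains the center of every cube lying in $K$. So we have a weak lattice graph.

Let $j<j'$. The points of corridor and door $j'$ have $h>h_{j'}$ and $y_{j'}<0$, while those of corridor and door $j$ have $h<h_{j'}$ or $y_{j'}>0$. These two sets are therefore disjoint and non-adjacent. So a corridor can be left only through its own door.

At each stage a corridor gives up about half of its share of the boundary layer, which makes room for a new one. By (11), its cross-section nevertheless grows geometrically.

## 5. Analysis of the construction

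The map $(h,y,z)\mapsto(h,y,\bar z)$ is $2^l$-to-one on $V$. It takes the walk to the walk on the image, a step between $z_i=0$ and $z_i=1$ becoming a pause. It fixes the origin, preserves uniformity, and does not increase total variation distance. So we may work on the image, and we omit the bars.

Partition the nodes into *cells*. A cell is one level of the trunk or of a corridor, with one exception: at level $h_j+1$, the trunk, door $j$ and corridor $j$ together form a single *door cell*. Contracting the cells gives a tree, which we root at the cell containing the origin. For a tree edge $e$, let $\omega(e)$ be the number of graph edges joining its two cells. A node has at most one neighbor in each adjacent cell.

Let $f$ be the unique solution of

$$\frac{|X|}Tf(X)+\sum_{X'\sim X}\omega(XX')\big(f(X)-f(X')\big)=\begin{cases}1,&\text{if $X$ is the root,}\\0,&\text{otherwise.}\end{cases} \tag{14}$$

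It is positive by the maximum principle. Regard $f$ as a function on the nodes. Summing (14) shows that $q=f/T$ is a probability distribution.

Let $\delta(e)$ be the decrease of $f$ along $e$ in the direction away from the root, and call $\omega(e)\delta(e)$ the *current* through $e$. Summing (14) over the cells beyond $e$ shows that the current equals the $q$-measure of these cells. In particular it lies in $(0,1]$, and $f$ decreases away from the root.

We shall show that $q$ gives the corridors the required measure, and that $q$ is close to the distribution of the walk at an exponential time of mean $T$.

**Lemma 5.1.** *The corridors have total $q$-measure at least $1-e^{-c\theta\nu}-C\theta$.*

**Proof.** Let $v_j=(2a_j+1)^m|Z_0|$. For $1\le j\le\nu+1$, consider the cell containing level $h_j+1$ of the trunk. Let $f_j$ be the value of $f$ on it, and $F_j$ the current entering it. For $j\le\nu$, let $P_j$ be the current leaving it along corridor $j$.

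The next $\ell_j$ edges of the trunk have $\omega\le8v_j$ and carry current at least $F_{j+1}$. Hence

$$f_j\ge\frac{F_{j+1}\ell_j}{8v_j}. \tag{15}$$

Each sign condition in (d) retains a fraction $a/(2a+1)\ge0.45$ of a box of side $2a+1$. By (11) and (13), an edge of corridor $j$ starting in stage $j+i$ therefore has

$$\omega\ge c\,7^i(0.45)^{i+2}\theta v_j\ge c\,3^i\theta v_j .$$

In the same way, the last cell of the corridor has at least $cT\theta v_j$ nodes. Its $q$-measure is at most $P_j$, so $f\le CP_j/(\theta v_j)$ on it. Adding the decreases of $f$ along the corridor, and using $\ell_{j+i}\le2^i\ell_j$, we get

$$f_j\le\frac{CP_j}{\theta v_j}\Big(1+\sum_{i<m}3^{-i}\ell_{j+i}\Big)\le\frac{CP_j\ell_j}{\theta v_j}. \tag{16}$$

By (15) and (16), $P_j\ge c\theta F_{j+1}$. Thus $F_j\ge P_j+F_{j+1}\ge(1+c\theta)F_{j+1}$, and so $F_{\nu+1}\le e^{-c\theta\nu}$.

The current $F_{\nu+1}$ is the measure of the trunk above level $h_{\nu+1}$. It remains to bound the measure of the other cells $X$ meeting the trunk, of which there are at most $R$. If the level of $X$ is in $(h_j,h_{j+1}]$ with $1\le j\le\nu$, then $|X|\le Cv_j$, and $f(X)\le f_j\le CR/(\theta v_j)$ by (16). If the level is at most $h_1$, then $|X|\le v_1$ and $f(X)\le f_1+R/v_0$. In both cases $q(X)\le CR/(\theta T)$. The total is at most $CR^2/(\theta T)\le C\theta$. ∎

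**Lemma 5.2.** *If $X$ is either end of a tree edge $e$, then $\delta(e)\le Cf(X)/L$.*

**Proof.** It suffices to treat the end $X$ nearer to the root, since the bound then shows that $f\ge f(X)/2$ at the other end.

Consider the cells beyond $e$ within distance $L$ of $X$. Doors are at least $2L$ levels apart, so these cells lie on at most two paths from $X$. Along these paths $a(h)$ grows by at most 1. Hence each of these cells has $O(\omega(e))$ nodes, and each edge on the paths has $\omega=O(\omega(e))$.

The total $q$-measure of these cells is at most $CL\omega(e)f(X)/T$. So at each of the $L$ distances, the total current is at least $\omega(e)\big(\delta(e)-CLf(X)/T\big)$. On the other hand, $f$ decreases by at most $f(X)$ along each path, so all these currents add up to at most $C\omega(e)f(X)$. Therefore $\delta(e)\le Cf(X)(1/L+L/T)$, and $T\ge L^2$. ∎

Let $\sigma$ be the uniform distribution on the root cell, and put $\rho=\Delta f+\sigma-f/T$. By (14), $\rho$ sums to zero on every cell.

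**Lemma 5.3.** *There is a flow $J$ with $\operatorname{div}J=-\rho$ and $\mathcal E(J,f)\le C\theta^2$.*

**Proof.** If every node of a cell has a neighbor in each adjacent cell, then $\rho$ is constant on the cell, and so vanishes there. The only possible exceptions are door cells and cells at levels $h$ with $a(h-1)\ne a(h+1)$. There are $O(nb)$ of these, and the root is not among them.

Let $X$ be such a cell. It has at most three neighbors in the tree. Since currents are at most 1, Lemma 5.2 gives

$$\sum_{x\in X}\rho(x)^2\le4\Big(\frac{q(X)f(X)}T+\sum_{e\ni X}\omega(e)\delta(e)^2\Big)\le\frac{Cf(X)}L . \tag{17}$$

We claim that there is a flow inside $X$ with divergence $-\rho$ and $\sum J^2\le Cb^2\sum_X\rho^2$. On a graph with gap at least $c/b^2$, such a flow is given by the differences of a solution of $\Delta\phi=-\rho$. Boxes with sides at most $2b+1$ have such a gap. If $X$ is not a door cell, then it is the product of a box with $Z_0$ or $Z_1$, and $\rho$ depends only on $y$. So we can use a flow in the box for each $z$ separately.

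For a door cell we need the gap of $Z(M)$, where $M+l\le b$. The numbers $z_1+\dots+z_i+i$ $(1\le i\le l)$ identify $Z(M)$ with the $l$-subsets of a path with $M+l$ nodes. The simple exclusion process on this path, with unit rates, has gap $2-2\cos(\pi/(M+l))$ (see Wilson 2004). A move of this process either is an edge of $Z(M)$, or joins $z+e_i$ to $z+e_{i+1}$ and can be routed through $z$. Each edge of $Z(M)$ is used by at most two moves. Comparing Dirichlet forms, we see that $Z(M)$ has gap at least $c/b^2$, and so does its product with a box.

The door cell is the union of two such products, $W_1=Y(h)\times Z_0$ and $W_2=Y_j(h)\times Z^*$. Their intersection contains a constant fraction of each. If a function $\phi$ has mean $\phi_i$ on $W_i$, then

$$|W_1\cap W_2|(\phi_1-\phi_2)^2\le2\sum_{W_1}(\phi-\phi_1)^2+2\sum_{W_2}(\phi-\phi_2)^2 .$$

Hence the union also has gap at least $c/b^2$, and the claim is proved.

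By (17), each exceptional cell contributes $O(b^2/L)$ to $\mathcal E(J,f)$. The total is $O(nb^3/L)=O(n/b^3)=O(\theta^2)$. ∎

**Proof of Theorem 4.1.** Start the continuous-time walk from $\sigma$, and stop it at an independent exponential time of mean $T$. Let $p$ be the resulting distribution. Then

$$0=\Delta p+\frac{\sigma-p}T,\qquad0=\Delta q+\frac{\sigma-q}T+\operatorname{div}\frac JT .$$

Apply Theorem 1.1 to these functions, which are constant in time, with $\alpha=1/T$. We get $D(p,q)\le4\mathcal E(J,f)$, and so $\|p-q\|_1=O(\theta)$.

Next we replace $\sigma$ by the origin. Until $|h|$ reaches $L/2-1$, the level performs a free walk, and $(y,z)$ performs an independent walk on $Y(0)\times Z_0$. This graph has at most $(3b)^n$ nodes and gap at least $c/b^2$. So at time $b^4$, the distributions of the walks from $\sigma$ and from the origin differ by

$$O\big(b^4/L^2+(3b)^ne^{-cb^2}\big)=O(\theta),$$

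and their distance does not increase later. The exponential time is less than $b^4$ with probability at most $b^4/T\le\theta$. Hence the distribution $p'$ of the stopped walk from the origin satisfies $\|p'-q\|_1=O(\theta)$.

The corridors are disjoint, so by (13) they have total $\pi$-measure $O(\theta)$. Lemma 5.1 now gives

$$\tfrac12\|p'-\pi\|_1\ge1-e^{-c\theta\nu}-C\theta .$$

Finally, $p'$ is the distribution of the discrete walk after an independent geometric number of steps, with mean $4nT$. This number is less than $k$ with probability at most $k/T$. Since $d$ is non-increasing, $\frac12\|p'-\pi\|_1\le d(k)+k/T$. For $k\le2^{n/2}$ we have $k/T\le2^{-n/10}\le\theta$. The theorem follows by (12). ∎

## 6. Concluding remarks

1. In the analysis of Lovász and Simonovits, each of the roughly $n\log(R/r)$ intermediate bodies adds $O(\theta)$ to the error. Theorem 3.1 gives the same total, with $\log(R/w)$ in place of $\log(R/r)$, for a single walk in $K$.

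2. The construction uses the full freedom in the definition of a weak lattice graph: it omits lattice points at depth of order $\sqrt n$. Theorem 3.1 also covers $V=K\cap\mathbb Z^n$ and oracles with a smaller error, but we have not shown that it is sharp for them.

3. We have not optimized the exponent 20 in Theorem 4.1. The body has to be long so that the walk mixes within a cross-section much faster than it advances. We do not know whether the extra factor $n$ is needed when $R/r$ is bounded.

## References

D. Applegate and R. Kannan (1991): Sampling and integration of near log-concave functions, *Proc. 23rd ACM STOC*, pp. 156–163.

V. I. Bogachev, M. Röckner and S. V. Shaposhnikov (2016): Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations, *J. Funct. Anal.* **271**, pp. 1262–1300.

S. Bubeck, R. Eldan and J. Lehec (2018): Sampling from a log-concave distribution with projected Langevin Monte Carlo, *Discrete Comput. Geom.* **59**, pp. 757–783.

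K. Burdzy and Z.-Q. Chen (2008): Discrete approximations to reflected Brownian motion, *Ann. Probab.* **36**, pp. 698–727.

M. Dyer, A. Frieze and R. Kannan (1989): A random polynomial time algorithm for approximating the volume of convex bodies, *Proc. 21st ACM STOC*, pp. 375–381.

M. I. Freidlin and A. D. Wentzell (1993): Diffusion processes on graphs and the averaging principle, *Ann. Probab.* **21**, pp. 2215–2245.

Y. Kook and S. S. Vempala (2026): Thin-shell stability of Gaussian cooling: logconcave sampling with sesteric complexity from a cold start, arXiv:2609.15884.

G. F. Lawler and V. Limic (2010): *Random Walk: A Modern Introduction*, Cambridge University Press.

D. A. Levin and Y. Peres (2017): *Markov Chains and Mixing Times*, 2nd ed., American Mathematical Society.

P. Li and S.-T. Yau (1986): On the parabolic kernel of the Schrödinger operator, *Acta Math.* **156**, pp. 153–201.

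J. Loper (2018): Uniform ergodicity for Brownian motion in a bounded convex set, arXiv:1801.05887.

L. Lovász and M. Simonovits (1990): The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume, *Proc. 31st IEEE FOCS*, pp. 346–354.

L. Lovász and S. Vempala (2006): Hit-and-run from a corner, *SIAM J. Comput.* **35**, pp. 985–1005.

H. Narayanan, A. Rajaraman and P. Srivastava (2022): Sampling from convex sets with a cold start using multiscale decompositions, arXiv:2211.04439.

S. S. Vempala and A. Wibisono (2026): The geometry of efficient nonconvex sampling, arXiv:2603.25622.

D. B. Wilson (2004): Mixing times of lozenge tiling and card shuffling Markov chains, *Ann. Appl. Probab.* **14**, pp. 274–325.

H.-T. Yau (1991): Relative entropy and hydrodynamics of Ginzburg–Landau models, *Lett. Math. Phys.* **22**, pp. 63–80.
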